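# The Sharp Size of Generally-Occurring Model Change under Dataset Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation is useful only if it survives retraining. Xu and Wu describe retraining as a Generally-Occurring Model Change, which compares two models in $L^2$ of the data distribution. Their example replaces $r$ of the $n$ examples in one pass of gradient descent with step size $\eta$, and they bound the change by $O(\eta r)$ through the distance between parameters. We ask how large the change on the data really is. For a class of convex losses that includes the logistic loss, we prove that it is subgaussian at an explicit scale determined by the ages of the replaced examples. The bound needs no strong convexity and contains no dimension or logarithmic factor. With $\eta=n^{-1/2}$, a minimizer at bounded distance, and replacements in the first half of the pass, it improves $rn^{-1/2}$ to $rn^{-3/4}$, although the parameters can still move by $rn^{-1/2}$. We prove a matching lower bound for every set of positions whenever $\eta\le n^{-1/2}$ and $\eta r\le1$. We also derive validity guarantees for counterfactuals and an extension to stochastic gradient descent on arbitrary datasets.

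**Keywords:** Counterfactual Explanation · Model Change · Algorithmic Stability

## 1 Introduction

### 1.1 Background

A counterfactual explanation tells a person who received an unfavorable decision which change of features would reverse it [22]. Acting on this advice takes time. Meanwhile, training records are corrected or deleted and the model is retrained, so the advice needs a safety margin. Any overestimate of the model change makes that margin more expensive than necessary.

The model change can be measured on the parameters or on the predictions. The case for predictions is that parameters may move in directions that hardly matter on the data. To benefit from this, one must show that a training algorithm actually moves less on the data than in parameter space. We study whether gradient descent does so, and by how much.

### 1.2 Related Works

Sohini Upadhyay et al. [18] studied counterfactuals under bounded parameter changes, and Faisal Hamman et al. [6] placed the constraint on predictions. Our starting point is the work of Ao Xu and Tieru Wu [24]. They introduced Generally-Occurring Model Change, verified it for dataset perturbation, and asked for an extension to stochastic gradient descent. Martin Pawelczyk et al. [13] and Satyapriya Krishna et al. [11] examined counterfactuals under data deletion. Bohdan Turbal et al. [17] certified counterfactuals over an ellipsoid of nearly optimal models.

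The estimate in [24] follows the stability argument of Moritz Hardt et al. [8], in which a perturbation decays under strong convexity and is merely not amplified under convexity. Yunwen Lei and Yiming Ying [12] sharpened such parameter bounds when the risk is small. Simon Vary et al. [20] obtained bounds in weighted norms from contraction of the updates.

The time at which an example is used has also been studied. Vitaly Feldman et al. [4] proved that early examples are more private when noise is injected. Matthew Jagielski et al. [9] measured forgetting experimentally. Satoshi Hara et al. [7] and Jiachen Wang et al. [23] estimated the influence of an example by linearizing the training trajectory.

The closest mathematical results concern the last iterate in the interpolation regime. They are due to Aditya Varre et al. [19], Amit Attia et al. [1], and Matan Schliserman and Tomer Koren [15]. For least squares, the difference of two runs is itself a run on a fixed interpolation problem, so these results already give decay after one replacement. For other losses, including the logistic loss of [24], the difference follows a random objective that changes at every step, and they do not apply. Our proof borrows the use of past iterates as comparators from Ohad Shamir and Tong Zhang [16], and the passage through shrinking blocks from Prateek Jain et al. [10].

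### 1.3 Our Paper's Contributions

1. We bound the mean and the subgaussian constant of the model change by an explicit function of the replaced positions (Theorem 2), and extend the mean bound to stochastic gradient descent (Corollary 1).
2. For logistic regression, we show that this function is the exact worst-case order when $\eta\le n^{-1/2}$ and $\eta r\le1$ (Theorem 3). We then turn it into guarantees for counterfactuals (Theorem 4).

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times[0,1]$ with marginal $\mu$ on $\mathcal X\subseteq\mathbb R^d$. Each $\theta\in\mathbb R^p$ defines a model $c_\theta:\mathcal X\to[0,1]$. We write $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Counterfactual Explanations and Model Change

Let $m$ be the original model and $M$ the retrained one. A counterfactual for a rejected input is a nearby point $\bar x$ with $m(\bar x)\ge1/2$. It remains valid if $M(\bar x)\ge1/2$.

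**Definition 1 (Generally-Occurring Model Change, [24]).** The change from $m$ to $M$ is generally occurring with parameters $(\delta,\nu,\gamma)$ if:

1. $\mathbb E\|m-M\|_{L^2(\mu)}\le\delta$;
2. $\|m-M\|_{L^2(\mu)}$, after centering, is $\nu^2$-subgaussian;
3. every possible $M$ is $\gamma$-Lipschitz.

The third condition is a property of the model class. Our concern is the size of $\delta$ and $\nu$.

### 2.2 Gradient Descent

Fix a loss $f(\theta,z)$, an initial point $\theta_1$ and a step size $0<\eta\le1$. Let $S_1=(z_1,\dots,z_n)$, and let $T\subseteq\{1,\dots,n\}$ have size $r\ge1$. The perturbed dataset $S_2=(z_1',\dots,z_n')$ satisfies $z_t'=z_t$ for $t\notin T$. As in [24], gradient descent (**GD**) makes one pass over each dataset:

$$
\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t,z_t),\qquad
\theta'_{t+1}=\theta'_t-\eta\nabla f(\theta'_t,z'_t),\qquad \theta'_1=\theta_1 .
$$

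Put $m=c_{\theta_{n+1}}$, $M=c_{\theta'_{n+1}}$ and $\Delta_t=\theta'_t-\theta_t$. Steps in $T$ are *replaced*, and the others are *shared*.

We assume that $F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z)$ is finite, and write $G(\theta)=\theta-\eta\nabla F(\theta)$. The Bregman divergence of the loss is

$$
\varphi(\theta,u,z)=f(\theta+u,z)-f(\theta,z)-\langle\nabla f(\theta,z),u\rangle .
$$

## 3 Main Results

### 3.1 The Age-Weighted Size of a Perturbation

**Assumption 1.** For every $z=(x,y)$, the loss $f(\cdot,z)$ is twice continuously differentiable, and for all $\theta,u$:

1. $\|\nabla f(\theta,z)\|\le1$;
2. $0\preceq\nabla^2f(\theta,z)\preceq \mathrm{Id}$;
3. $\nabla^2f(\theta+u,z)\preceq e^{\|u\|}\nabla^2f(\theta,z)$;
4. $(c_{\theta+u}(x)-c_\theta(x))^2\le\varphi(\theta,u,z)$.

Condition 3 is the form of self-concordance used by Bach [2]. Conditions 3 and 4 take the place of the left admissibility condition of [24]. Some change is necessary, because a loss that is linear in $\theta$ can be left admissible, and then shared steps never alter $\Delta_t$.

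**Assumption 2.** The examples $z_1,\dots,z_n$ are i.i.d. from $\mathcal D$, and $T$ is fixed. For $t\in T$, the replacement $z'_t$ is any measurable function of $(z_i)_{i<t}$, $(z_i)_{i\in T}$ and an independent random seed.

Thus the replacements may be adversarial, provided they do not depend on later shared examples.

**Definition 2 (Age-Weighted Size, Main Concept).** Let $R$ be any number with

$$
R\ge\inf_u\big(\|\theta_1-u\|+\eta n\|\nabla F(u)\|\big).
$$

Define the horizon $H=\min\{n/(1+R),\eta^{-2}\}$ and the ages $a_t=\min\{n-t,H\}$. The age-weighted size of $T$ is

$$
\delta_T=\Bigg(\sum_{s,t\in T}\frac{\eta^2}{1+\eta\max\{a_s,a_t\}}\Bigg)^{1/2}.
$$

If $F$ has a minimizer $\theta^*$, we may take $R=\|\theta_1-\theta^*\|$. If $F\ge0$, we may always take $R=\sqrt{8\eta nF(\theta_1)}$. Indeed, the minimizer $u$ of $F(u)+\|u-\theta_1\|^2/(2\eta n)$ satisfies $\eta n\|\nabla F(u)\|=\|\theta_1-u\|\le\sqrt{2\eta nF(\theta_1)}$.

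The definition gives

$$
\frac{\eta^3r^2}{2}\le\frac{\eta^2r^2}{1+\eta H}\le\delta_T^2,
\qquad
\delta_T\le\sum_{t\in T}\frac{\eta}{\sqrt{1+\eta a_t}}\le\eta r. \tag{1}
$$

### 3.2 Probabilistic Guarantee

For a constant step size, the existing estimate is as follows.

**Theorem 1 ([24], proof of Theorem 3).** *Let $f(\cdot,z)$ be convex, $L$-Lipschitz and $\alpha$-smooth. Suppose it is left $\xi$-admissible, meaning that $|f(\theta,z)-f(\theta',z)|\ge\xi|c_\theta(x)-c_{\theta'}(x)|$. If $\eta\le2/\alpha$ and $T$ consists of the last $r$ positions, then $\|m-M\|_{L^2(\mu)}\le2L^2\eta r/\xi$.*

To state our result, write $b_t=\mathbb E_{z\sim\mathcal D}\,\varphi(\theta_t,\Delta_t,z)$, where the expectation is over a fresh example only.

**Theorem 2 (Model Change under Dataset Perturbation, Main Theorem).** *Under Assumptions 1 and 2, for every $\ell\ge1$, with probability at least $1-e^{-\ell^2}$,*

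$$
\|m-M\|_{L^2(\mu)}^2\le\min\{1,b_{n+1}\}\le C\ell^2\delta_T^2. \tag{2}
$$

*Consequently, the first two conditions of Definition 1 hold with $\delta=\nu=C\delta_T$. The probability is over both datasets.*

**Theorems Comparison.**

i. By (1), Theorem 2 is never worse than order $\eta r$. Suppose that $\eta=n^{-1/2}$, $R=O(1)$ and $T\subseteq[1,n/2]$. Then $\delta_T\asymp rn^{-3/4}$, whereas $\eta r=rn^{-1/2}$.

ii. A bound on the parameter distance or the supremum distance cannot give this gain (Remark 1 in Section 4). It comes from measuring the change in $L^2(\mu)$.

iii. Definition 1 is used in [24] with $m$ fixed, and Theorem 2 covers this reading too. By (2), $\mathbb E\exp\big(\|m-M\|^2_{L^2(\mu)}/(C\delta_T)^2\big)\le2$. By Markov's inequality, the same expectation conditional on $S_1$ is at most $2/q$, outside an event of probability $q$. For all other $S_1$, the two conditions hold conditionally with $\delta=\nu=C\delta_T\sqrt{\ln(2/q)}$.

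### 3.3 Proof of Theorem 2

At a shared step, $\Delta_t$ takes a gradient step on a convex function that vanishes at zero and depends on $\theta_t$. Lemma 1 records this. Lemmas 2–4 show that the function changes slowly near the end of the pass.

Write $\varphi_t(u)=\varphi(\theta_t,u,z_t)$ and $\Phi_t(u)=\mathbb E_{z\sim\mathcal D}\,\varphi(\theta_t,u,z)$, so that $b_t=\Phi_t(\Delta_t)$.

**Lemma 1 (Difference Dynamics).** *For all $s,t,u,w$,*

$$
\Phi_t(u)\le e^{\|\theta_t-\theta_s\|}\Phi_s(u),\qquad \Phi_t(u)\le2\Phi_t(w)+\|u-w\|^2. \tag{3}
$$

*At a replaced step, $\|\Delta_{t+1}-\Delta_t\|\le2\eta$. At a shared step,*

$$
\|\Delta_{t+1}-w\|^2\le\|\Delta_t-w\|^2+2\eta\big[\varphi_t(w)-(1-\eta)\varphi_t(\Delta_t)\big]. \tag{4}
$$

*Moreover, $\|\Delta_t\|\le2\eta r$, and $0\le\varphi(\theta,\Delta_t,z)\le\Lambda:=2\eta^2r^2$ for all $\theta,z$.*

*Proof.* We have

$$
\varphi(\theta,u,z)=\int_0^1(1-\lambda)\,u^\top\nabla^2f(\theta+\lambda u,z)\,u\,d\lambda .
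$$

This gives $0\le\varphi\le\|u\|^2/2$ and the first part of (3). As a function of $u$, $\varphi$ is convex, nonnegative and $1$-smooth, so $\|\nabla_u\varphi\|^2\le2\varphi$. Smoothness and Young's inequality then give the second part of (3).

At a shared step, $\Delta_{t+1}=\Delta_t-\eta\nabla\varphi_t(\Delta_t)$. Expanding the square and using convexity gives (4). Taking $w=0$ shows that shared steps do not increase $\|\Delta_t\|$. At a replaced step each run moves by at most $\eta$, and the remaining claims follow. $\square$

The next lemma is a discrete version of the smoothing estimate of Brezis for gradient flows [3].

**Lemma 2 (Gradient Smoothing).** *The map $G$ is nonexpansive, and $\|\nabla F(G^i\theta)\|$ is nonincreasing in $i$. For $k\ge2$ and all $\theta,u$,*

$$
\|\nabla F(G^k\theta)\|\le\Big(1-\frac1k\Big)^{-1/2}\Big(\|\nabla F(u)\|+\frac{\|\theta-u\|}{\eta k}\Big).
$$

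*Proof.* The Jacobian of $G$ is symmetric with spectrum in $[0,1]$, so $G$ is nonexpansive. Put $y_i=G^i\theta$ and $g_i=\nabla F(y_i)$. Then $g_{i+1}=P_ig_i$, where $P_i$ is an average of such Jacobians. Hence $\|g_{i+1}\|\le\|g_i\|$ and $\langle g_{i+1},g_i\rangle\ge\|g_{i+1}\|^2$. By convexity, $F(y_i)-F(y_{i+1})\ge\eta\|g_k\|^2$ for $i<k$.

Convexity and smoothness also give the standard inequality

$$
2\eta\big(F(y_{i+1})-F(u)\big)\le\|y_i-u\|^2-\|y_{i+1}-u\|^2 .
$$

Sum it over $0\le i<k$. With $\rho=\|y_k-u\|$ we have $F(y_k)-F(u)\ge-\rho\|\nabla F(u)\|$, so

$$
\eta^2k(k-1)\|g_k\|^2\le\|\theta-u\|^2-\rho^2+2\eta k\rho\|\nabla F(u)\|
\le\|\theta-u\|^2+\eta^2k^2\|\nabla F(u)\|^2 .
$$

Taking square roots proves the claim. $\square$

**Lemma 3 (Tracking).** *Let $s+k\le n+1$ and $q>0$. With probability at least $1-2e^{-q}$,*

$$
\max_{0\le i\le k}\|\theta_{s+i}-G^i\theta_s\|\le\eta\sqrt{8kq}.
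$$

*Proof.* We use the hyperbolic cosine method of Pinelis [14]. Let $E_i=\theta_{s+i}-G^i\theta_s$. Then $E_{i+1}=u-\eta\zeta$, where $u=G\theta_{s+i}-G^{i+1}\theta_s$ satisfies $\|u\|\le\|E_i\|$. Given $z_1,\dots,z_{s+i-1}$, the vector $\zeta$ has mean zero and norm at most $2$. Therefore

$$
\|E_{i+1}\|^2\le\|u\|^2+4\eta^2+W,
$$

where $W=-2\eta\langle u,\zeta\rangle$ has conditional mean zero and $|W|\le4\eta\|u\|$.

The function $a\mapsto\cosh(\lambda\sqrt a)$ is increasing and convex. Comparing $W$ with the symmetric law on its two extreme values bounds the conditional mean of $\cosh(\lambda\|E_{i+1}\|)$ by $\cosh(\lambda\|u\|)\cosh(2\lambda\eta)$. Hence $e^{-2\lambda^2\eta^2i}\cosh(\lambda\|E_i\|)$ is a nonnegative supermartingale. The maximal inequality gives

$$
\Pr\Big(\max_{i\le k}\|E_i\|\ge a\Big)\le2e^{2\lambda^2\eta^2k-\lambda a}.
$$

Take $\lambda=a/(4\eta^2k)$ and $a=\eta\sqrt{8kq}$. $\square$

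**Lemma 4 (Slow Motion).** *There is an absolute constant $C_0$ such that, for $2\le k\le n/2$ and $q\ge1$, with probability at least $1-6e^{-q}$,*

$$
\max_{n+1-k\le s,t\le n+1}\|\theta_s-\theta_t\|\le C_0\Big(\eta\sqrt{kq}+\frac{Rk}{n}\Big).
$$

*Proof.* Let $I\ge1$ be the largest integer with $2^Ik\le n$. Put $t_i=n+1-2^ik$ for $0\le i<I$, and $t_I=1$. For $i<I$, let $k_i=t_i-t_{i+1}$ and $u_i=G^{k_i}\theta_{t_{i+1}}$. Then $2^ik\le k_i\le3\cdot2^ik$ and $k_{I-1}\ge n/2$.

By Lemma 3, outside an event of probability at most $2e^{-q}+\sum_{i\ge0}2e^{-q-i}\le6e^{-q}$,

$$
\max_{i\le k}\|\theta_{t_0+i}-G^i\theta_{t_0}\|\le\eta\sqrt{8kq},
\qquad
\|\theta_{t_i}-u_i\|\le\eta\sqrt{8k_i(q+i)}\quad(i<I).
$$

Put $\lambda_i=(1-1/k_i)^{-1/2}$. Lemma 2 and the definition of $R$ give $\|\nabla F(u_{I-1})\|\le2\lambda_{I-1}R/(\eta n)$. For $i<I-1$, Lemma 2 with comparator $u_{i+1}$ gives

$$
\|\nabla F(u_i)\|\le\lambda_i\Big(\|\nabla F(u_{i+1})\|+7\sqrt{\frac{q+i+1}{2^ik}}\Big).
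$$

Since $\prod_i\lambda_i\le\prod_{i\ge1}(1-2^{-i})^{-1/2}<2$, we obtain

$$
\|\nabla F(u_0)\|\le\frac{4R}{\eta n}+C\sqrt{q/k}.
$$

Finally, for $0\le i\le k$, the first two assertions of Lemma 2 give

$$
\|\theta_{t_0+i}-u_0\|\le\|\theta_{t_0+i}-G^i\theta_{t_0}\|+\|\theta_{t_0}-u_0\|+\eta k\|\nabla F(u_0)\|.
$$

Each term is at most $C(\eta\sqrt{kq}+Rk/n)$. $\square$

We also need Freedman's inequality [5] in the following form. Suppose that martingale differences are bounded in absolute value by $a$, and that their conditional variances sum to at most $V$. Then, with probability at least $1-2e^{-q}$, all partial sums have absolute value at most $\sqrt{2Vq}+2aq/3$.

*Proof of Theorem 2.* The first inequality in (2) follows from condition 4 of Assumption 1 and $|m-M|\le1$. For the second, we cut the end of the pass into shrinking blocks and show that every block contains a time at which $b_t$ is small.

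**Step 1: Blocks.** Let $\beta=1/1000$, and fix $c_0\in(0,\beta]$ with $C_0(2\sqrt{c_0}+c_0)\le\beta$. For a large absolute constant $C_1$, put

$$
K=c_0H/\ell^2,\qquad v=C_1\ell^2\delta_T^2,\qquad N_j=2^j\lceil1/\eta\rceil .
$$

Note that $2^j\le\eta N_j\le2^{j+1}$.

If $K<N_2$, then $\eta H\le8\ell^2/c_0$. In that case (1) gives $b_{n+1}\le\Lambda\le2(1+\eta H)\delta_T^2\le C\ell^2\delta_T^2$, and we are done.

Otherwise, let $J\ge1$ be the largest integer with $N_{J+1}\le K$, so that $N_J>K/4$. Define $B_0=\emptyset$ and

$$
B_j=\{t:\ N_j-N_1\le n-t<N_{j+1}-N_1\},\qquad1\le j\le J.
$$

The block $B_j$ has $N_j$ elements, $B_{j+1}$ immediately precedes it, and $B_1$ ends at $n$.

If more than half of some $B_j$ is replaced, then

$$
\delta_T^2\ge\frac{\eta^2N_j^2}{4(1+2\eta N_j)}\ge\frac16,
$$

and (2) is trivial. We therefore assume that at least half of every block is shared.

For $0\le j<J$, put $U_j=B_{j+1}\cup B_j$, $r_j=|T\cap U_j|$ and $\omega_j=\beta2^{-(J-1-j)/4}$. Put $U_J=B_J$, $r_J=r$ and $\omega_J=0$. In all cases $|U_j|\le3N_j$, and $n-t<4N_j$ for $t\in U_j$.

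**Step 2: Levels.** Let $\varepsilon_j=\beta2^{-j/4}+2\omega_j+\eta$ for $0\le j\le J$. Define

$$
h_{J+1}=0,\qquad h_j=h_{j+1}+13\varepsilon_jv+\frac{16\eta r_j^2}{N_j}\quad(1\le j\le J). \tag{5}
$$

We check that $h_1\le v$. First, $\eta(J+1)\le\eta^2N_{J+1}\le\eta^2K\le c_0$, so $\sum_{j=0}^J\varepsilon_j\le20\beta=1/50$.

Next, a pair $s,t\in T$ lies in at most two of the sets $U_j$ with $j<J$. When it lies in $U_j$, we have $1+\eta\max\{a_s,a_t\}\le5\eta N_j$. Together with (1) and $\eta H\ge1$, this gives

$$
\sum_{j=0}^{J-1}\frac{\eta r_j^2}{N_j}\le10\delta_T^2,
\qquad
\frac{\eta r^2}{N_J}\le\frac{4\ell^2\eta r^2}{c_0H}\le\frac{8\ell^2\delta_T^2}{c_0}. \tag{6}
$$

Thus $h_1\le v$ when $C_1$ is large enough.

**Step 3: The good event.** For $0\le j<J$, apply Lemma 4 with $k=N_{j+2}\le2^{-(J-1-j)}K$ and $q=4\ell^22^{(J-1-j)/2}$. Since $\eta^2K\ell^2\le c_0$ and $RK/n\le c_0$, it yields

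$$
\|\theta_s-\theta_t\|\le\omega_j\qquad\text{for all }s,t\in U_j\cup\{n+1\}. \tag{7}
$$

Let $\mathbb E_t$ denote expectation conditional on the seed, $(z_i)_{i\in T}$ and $(z_i)_{i<t}$. These variables determine both runs up to $\theta_t$ and $\theta'_t$. For $t\notin T$ they are independent of $z_t$.

For $0\le j\le J$ and $t\in U_j$, let $w_t^j=\Delta_\tau$, where $\tau$ is the last index in $U_j$ with $\tau\le t$ and $b_\tau\le h_{j+1}$. Set $w_t^j=0$ if there is no such index or if $j=J$. Thus $w_t^j$ is determined by the conditioning variables. Define $Y_t^j=0$ for $t\in T$, and otherwise

$$
Y_t^j=\varphi_t(w_t^j)\,\mathbb I\{\Phi_t(w_t^j)\le2v\}-(1-\eta)\min\{1,v/b_t\}\,\varphi_t(\Delta_t),
$$

with $v/0=\infty$. Then $|Y_t^j|\le\Lambda$ and $\mathbb E_t|Y_t^j|\le3v$, so $\mathbb E_t(Y_t^j)^2\le3\Lambda v$.

Apply Freedman's inequality on $U_j$ with $a=2\Lambda$, $V=9\Lambda vN_j$ and $q=4\ell^22^{j/2}$. By (1),

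$$
\frac{\Lambda q}{vN_j}\le\frac{16}{C_1}\,2^{-j/2}.
$$

A sum over an interval is a difference of two partial sums. For large $C_1$ we therefore obtain

$$
\sum_{t\in Q}\big(Y_t^j-\mathbb E_tY_t^j\big)\le\beta2^{-j/4}vN_j
\qquad\text{for every interval }Q\subseteq U_j. \tag{8}
$$

The probability that (7) or (8) fails for some $j$ is at most

$$
8\sum_{i\ge0}\exp\big(-4\ell^22^{i/2}\big)\le11e^{-4\ell^2}\le e^{-\ell^2}.
$$

From now on we assume (7) and (8), and the argument is deterministic. We claim that for every $1\le j\le J$,

$$
B_j\text{ contains an index }t\text{ with }b_t\le h_j. \tag{9}
$$

**Step 4: The oldest block.** Suppose that (9) fails for $j=J$. Then $\mathbb E_tY_t^J\le\eta v-h_J$ at every shared step of $B_J$. By (8) and (5),

$$
\sum_{t\in B_J}Y_t^J\le N_J\big(\varepsilon_Jv-h_J/2\big)\le-8\eta r^2 .
$$

By (4) with $w=0$, the shared steps in $B_J$ decrease $\|\Delta_t\|^2$ by at least $16\eta^2r^2$ in total. However, $\|\Delta_t\|^2$ starts at zero and increases only at the $r$ replaced steps, by at most $2\eta\cdot4\eta r$ each. Its total increase is at most $8\eta^2r^2$, a contradiction.

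**Step 5: From one block to the next.** Let $0\le j<J$, and assume (9) for $j+1$. Let $\tau$ be the last index in $U_j$ with $b_\tau\le h_{j+1}$, and put $w=\Delta_\tau$. Then $w_t^j=w$ for all $t\ge\tau$ in $U_j$. By (3) and (7),

$$
\Phi_t(w)\le e^{\omega_j}b_\tau\le b_\tau+2\omega_jv\le2v
\qquad(t\in U_j\cup\{n+1\}). \tag{10}
$$

Put $\rho_t=\|\Delta_t-w\|$. At every shared step $t\ge\tau$ in $U_j$, (4) and (10) give

$$
\rho_{t+1}^2\le\rho_t^2+2\eta Y_t^j,
\qquad
\mathbb E_tY_t^j\le(2\omega_j+\eta)v-\big[\min\{b_t,v\}-b_\tau\big]. \tag{11}
$$

The bracket is nonnegative by the choice of $\tau$. Hence, by (8), every sum $2\eta\sum_{i=\tau}^tY_i^j$ with $t\in U_j$ is at most

$$
P:=6\eta N_j\varepsilon_jv .
$$

Let $t^+=1+\max U_j$ and $\rho_*=\max_{\tau\le t\le t^+}\rho_t$. A replaced step increases $\rho_t^2$ by at most $4\eta\rho_*$, and $\rho_\tau=0$. Thus $\rho_*^2\le P+4\eta r_j\rho_*$. Since $4\eta r_j\rho_*\le\rho_*^2/2+8\eta^2r_j^2$, it follows that

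$$
\rho_*^2\le2P+16\eta^2r_j^2,\qquad4\eta r_j\rho_*\le P+16\eta^2r_j^2. \tag{12}
$$

Now suppose that $j\ge1$ and (9) fails for $j$. Then $\tau\in B_{j+1}$, and the bracket in (11) is at least $h_j-h_{j+1}$ at each shared step of $B_j$. There are at least $N_j/2$ such steps. Keeping their contribution in the sum, we get

$$
0\le\rho_{t^+}^2\le2P+16\eta^2r_j^2-\eta N_j(h_j-h_{j+1})=-\eta N_j\varepsilon_jv<0 .
$$

This contradiction proves (9) by downward induction.

**Step 6: The last iterate.** Since (9) holds for $j=1$, the estimates (10) and (12) hold for $j=0$. In that case $t^+=n+1$ and $2P\le24\varepsilon_0v\le v$. Also $\eta^2r_0^2\le20\delta_T^2$ by (6). Therefore (3) gives

$$
b_{n+1}\le2\Phi_{n+1}(w)+\rho_{n+1}^2\le5v+320\,\delta_T^2\le C\ell^2\delta_T^2 .
$$

This proves (2). A tail bound of this form implies the stated bounds on the mean and on the centered moment generating function [21, Proposition 2.5.2 and Lemma 2.6.8]. $\square$

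### 3.4 Extension to Stochastic Gradient Descent

For stochastic gradient descent (**SGD**), the algorithm supplies the randomness, so Assumption 2 can be dropped.

**Corollary 1 (Arbitrary Datasets).** *Suppose Assumption 1 holds. Take any two datasets of size $N$ that differ in $r<N$ positions. Train $m$ and $M$ by $n$ steps of SGD from $\theta_1$, using the same independent uniform indices. Define $\mu$, $R$ and $H$ from the empirical distribution $\mathcal D$ of the $N-r$ common examples. Then*

$$
\mathbb E\|m-M\|_{L^2(\mu)}\le C\,\frac{rn}{N}\sqrt{\frac{\eta}{H}}.
$$

*Proof.* Let $T$ be the random set of steps at which a differing position is drawn, and condition on it. If $T$ is empty, then $m=M$.

Otherwise, form a third run that uses the drawn example at each $t\notin T$ and a fresh example from $\mathcal D$ at each $t\in T$. Its examples are i.i.d. from $\mathcal D$, and both original runs are perturbations of it that satisfy Assumption 2. By Theorem 2 and the triangle inequality, the conditional mean of $\|m-M\|_{L^2(\mu)}$ is at most $C\delta_T$.

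Each step belongs to $T$ with probability $r/N$. By (1), $\eta\le1$ and $H\le n$,

$$
\mathbb E\,\delta_T\le\frac rN\sum_{t=1}^n\Big(\sqrt{\frac{\eta}{n-t+1}}+\sqrt{\frac\eta H}\Big)\le\frac{3rn}{N}\sqrt{\frac\eta H}. \qquad\square
$$

The parameter bound of [8] has order $\eta rn/N$, so Corollary 1 gains a factor $\sqrt{\eta H}$ when $\eta H\ge1$.

## 4 Case Study: Logistic Regression

### 4.1 Problem Setting and Assumptions

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\sigma(a)=1/(1+e^{-a})$. Put

$$
c_\theta(x)=\sigma(\langle\theta,x\rangle),\qquad
f(\theta,z)=\ln\big(1+e^{\langle\theta,x\rangle}\big)-y\langle\theta,x\rangle .
$$

For $y\in\{0,1\}$ this is the loss considered in [24]. Deleting an example has the same effect as replacing it by one with $x=0$, so deletions are included.

**Proposition 1.** *Logistic regression satisfies Assumption 1. Moreover, $M$ is $\gamma$-Lipschitz for $\gamma=(\|\theta_{n+1}\|+2\eta r)/4$.*

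*Proof.* We have $\nabla f=(c_\theta(x)-y)x$ and $\nabla^2f=\sigma'(\langle\theta,x\rangle)xx^\top$, which give conditions 1 and 2. Condition 3 follows from $|\sigma''|\le\sigma'$. The quantity $\varphi(\theta,u,z)$ is the Kullback–Leibler divergence between the Bernoulli laws with means $c_\theta(x)$ and $c_{\theta+u}(x)$, so condition 4 follows from Pinsker's inequality. The last claim follows from $\sigma'\le1/4$ and Lemma 1. $\square$

Here $F\ge0$ and $F(0)=\ln2$. With $\theta_1=0$, $n=N$ and $\eta=N^{-1/2}$, we may therefore take $R=O(N^{1/4})$. Corollary 1 then gives $O(rN^{-5/8})$ for every pair of datasets, and $O(rN^{-3/4})$ when $F$ has a minimizer of bounded norm.

### 4.2 Theoretical Results

We first show that the dependence of $\delta_T$ on the positions and on $R$ cannot be improved. The condition $\eta r\le1$ below is the range in which the bound $\eta r$ is nontrivial.

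**Theorem 3 (Sharpness).** *Let $\eta\le n^{-1/2}$ and $R\ge0$, and let $T$ be any nonempty set of positions with $\eta r\le1$. There are a logistic regression problem, an initial point within distance $R$ of a minimizer of $F$, and deterministic replacements such that*

$$
\mathbb E\|m-M\|_{L^2(\mu)}\ge c\,\delta_T .
$$

*Proof.* Here $H=n/(1+R)$, and $\delta_T^2\le A_1+A_2$, where

$$
A_1=\sum_{s,t\in T}\frac{\eta^2}{1+\eta\max\{n-s,n-t\}},\qquad A_2=\frac{\eta^2r^2}{1+\eta H}.
$$

It suffices to attain $c\sqrt{A_1}$ in one problem and $c\sqrt{A_2}$ in another.

**First construction: one feature for each scale of age.** Partition $T$ into the sets

$$
T_j=\{t\in T:\ 2^{j-1}\le1+\eta(n-t)<2^j\},\qquad1\le j\le d,
$$

with $d$ large enough, and put $r_j=|T_j|$. Since $\sum_{k\in\mathbb Z}2^{-|k|/2}<6$,

$$
A_1\le2\eta^2\sum_{i,j}2^{-|i-j|/2}\,(2^{-i/2}r_i)(2^{-j/2}r_j)\le12\eta^2\sum_j2^{-j}r_j^2 .
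$$

Let $x$ be the basis vector $e_j$ with probability $2^{-j}$ for $1\le j\le d$, and let $x=0$ otherwise. Give every example the label $1/2$, and take $\theta_1=0$. This point minimizes $F$, and $\theta_t=0$ for all $t$. At each $t\in T_j$, use the replacement $(e_j,1)$.

Let $u$ denote the $j$-th coordinate of $\theta'_t$. A shared step with $x_t=e_j$ sends $u\ge0$ into $[(1-\eta/4)u,u]$. A step in $T_j$ adds $\eta\sigma(-u)\le\eta/2$, and other steps leave $u$ unchanged. Hence $u$ stays in $[0,1/2]$, and each step in $T_j$ adds at least $\eta/3$. By independence and Bernoulli's inequality,

$$
\mathbb E\langle\theta'_{n+1},e_j\rangle\ge\frac\eta3\sum_{t\in T_j}\Big(1-\frac{\eta2^{-j}}4\Big)^{n-t}\ge\frac{\eta r_j}{4}.
$$

Since $\sigma(u)-1/2\ge u/5$ on $[0,1/2]$, Jensen's inequality for the norm gives

$$
\mathbb E\|m-M\|_{L^2(\mu)}\ge\frac\eta{20}\Big(\sum_j2^{-j}r_j^2\Big)^{1/2}\ge c\sqrt{A_1}.
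$$

**Second construction: a perturbation that becomes visible late.** If $R<3$, then $A_2\le4A_1$ and the first construction suffices. Assume $R\ge3$, and put

$$
g_0=\frac{\sigma(-6)}2,\qquad g=\frac{g_0}{1+\eta H},\qquad\pi=\frac g{1+g}.
$$

In dimension one, let $z=(1,0)$ with probability $\pi$, and $z=(g,1)$ otherwise. Then $F'(\theta)=\pi(\sigma(\theta)-\sigma(-g\theta))$. Thus $0$ minimizes $F$, and $-\pi\le F'\le-\pi/5$ on $(-\infty,-1]$.

The map $G$ is an increasing bijection of $\mathbb R$ with $G(-1)>-1$. Define $\bar\theta_{n+1}=-1$ and $\bar\theta_t=G^{-1}(\bar\theta_{t+1})$. Then $\bar\theta_t\le-1$ and

$$
\eta\pi/5\le\bar\theta_{t+1}-\bar\theta_t\le\eta\pi. \tag{13}
$$

Take $\theta_1=\bar\theta_1$. This is allowed, because $|\theta_1|\le1+\eta\pi n\le1+g_0(1+R)\le R$. Use the replacement $(1,1)$ throughout $T$.

By Lemma 3 with $q=3$, with probability at least $0.9$ we have $|\theta_t-\bar\theta_t|\le5$ for all $t$. Since $|\Delta_t|\le2$, both runs then stay within $7$ of $\bar\theta_t$. On this event the two kinds of steps act as follows.

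- A replaced step raises $\theta'_t$ by at least $\eta\sigma(-6)$ and raises $\theta_t$ by at most $\eta g$. It therefore increases $\Delta_t$ by at least $g_0\eta$.
- A shared step multiplies $\Delta_t$ by $1-\lambda_t$ for some $\lambda_t\in[0,1/4]$. By the mean value theorem and $\sigma'(a)\le e^a$, we have $\lambda_t\le\bar\lambda_t:=e^7\eta x_t^2e^{x_t\bar\theta_t}$.

By (13), the unconditional mean of $\sum_t\bar\lambda_t$ is

$$
e^7\eta\pi\sum_{t=1}^n\big(e^{\bar\theta_t}+ge^{g\bar\theta_t}\big)\le5e^7\int_{-\infty}^0(e^a+ge^{ga})\,da=10e^7 .
$$

By Markov's inequality, with probability at least $0.8$ the event above holds and $\sum_t\bar\lambda_t\le100e^7$. In that case $\prod_{t\notin T}(1-\lambda_t)\ge\exp(-2\sum_t\bar\lambda_t)\ge c$, so $\Delta_{n+1}\ge c\eta r$. Both final parameters lie in $[-8,6]$, and $\pi\ge g/2$. Evaluating the models at $x=1$ gives

$$
\|m-M\|_{L^2(\mu)}\ge\sqrt\pi\,\sigma'(8)\,\Delta_{n+1}\ge c\sqrt{A_2}. \qquad\square
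$$

**Remark 1.** The distance between parameters need not decay with age. Let $e$ be a unit vector orthogonal to $\theta_1$ and to the support of $\mu$, and use the replacement $(e,1)$ throughout $T$. If $\eta r\le1$, the computation in the first construction gives $\|\Delta_{n+1}\|\ge\eta r/3$ and $M(e)-m(e)\ge\eta r/15$, whatever the positions. The change in $L^2(\mu)$ still has mean $O(\delta_T)$.

We now return to counterfactuals. Let $\Sigma=\mathbb E_{X\sim\mu}[m(X)(1-m(X))XX^\top]$ be the Fisher information of the original model.

**Theorem 4 (Validity of Counterfactuals).** *Consider logistic regression under Assumption 2, and let $\ell\ge1$.*

*(a) Let $\bar x\in\mathcal X$ and $\tilde\mu\ll\mu$ be chosen after seeing $S_1$, and put $\kappa=\|d\tilde\mu/d\mu\|_{L^2(\mu)}$. Draw fresh i.i.d. points $X_1,\dots,X_k$ from $\tilde\mu$. With $\gamma$ as in Proposition 1, for every $\varepsilon>0$,*

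$$
\Pr\Big(\frac1k\sum_{i=1}^km(X_i)-M(\bar x)\ge\frac\gamma k\sum_{i=1}^k\|\bar x-X_i\|+\varepsilon+C\ell\delta_T\kappa\Big)\le e^{-k\varepsilon^2/2}+e^{-\ell^2}.
$$

*(b) Suppose that $\eta r\le1$, and put $\lambda=\delta_T^2/(\eta r)^2$. With probability at least $1-e^{-\ell^2}$, every $\bar x\in\mathcal X$ with*

$$
\langle\theta_{n+1},\bar x\rangle\ge C\ell\,\delta_T\sqrt{\bar x^\top(\Sigma+\lambda\,\mathrm{Id})^{-1}\bar x} \tag{14}
$$

*satisfies $M(\bar x)\ge1/2$.*

*Proof.* (a) We follow the proof of Theorem 2 in [24]. By the Lipschitz property, the event in question implies

$$
\frac1k\sum_{i=1}^k\big(m(X_i)-M(X_i)\big)\ge\varepsilon+C\ell\delta_T\kappa .
$$

Given both datasets, the summands are i.i.d. in $[-1,1]$. By the Cauchy–Schwarz inequality, their mean is at most $\kappa\|m-M\|_{L^2(\mu)}$. Hoeffding's inequality and (2) give the claim.

(b) Write $\Delta=\Delta_{n+1}$, so that $\|\Delta\|\le2\eta r\le2$ and $b_{n+1}\le2$. Condition 3 and the integral formula for $\varphi$ give

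$$
\Delta^\top\Sigma\Delta\le2e^2b_{n+1}\le4e^2\min\{1,b_{n+1}\}.
$$

Also $\lambda\|\Delta\|^2\le4\delta_T^2$. On the event (2), we therefore have $\Delta^\top(\Sigma+\lambda\,\mathrm{Id})\Delta\le C\ell^2\delta_T^2$. By the Cauchy–Schwarz inequality, $|\langle\Delta,\bar x\rangle|$ is at most the right side of (14) for every $\bar x$. Hence (14) implies $\langle\theta'_{n+1},\bar x\rangle\ge0$. $\square$

Part (a) is the guarantee of [24, Theorem 3] with $\ell\delta_T$ in place of $\eta r$, at the cost of the additional failure probability $e^{-\ell^2}$. Part (b) is an ellipsoidal certificate of the kind used in [17], with a radius derived from the retraining procedure. It needs neither $\kappa$ nor $\gamma$. Its margin never exceeds $C\ell\eta r\|\bar x\|$, and it is smaller in directions where the Fisher information exceeds $\lambda$.

## 5 Conclusion

Gradient descent can keep a replaced example in its parameters while forgetting it on the data. We measured this effect by the age-weighted size $\delta_T$, which bounds both the mean and the subgaussian constant of the resulting generally-occurring model change. For logistic regression with $\eta\le n^{-1/2}$ and $\eta r\le1$, it is the exact worst-case order for every set of positions. It yields smaller safety margins for counterfactuals and a bound for SGD on arbitrary datasets.

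**Future Work.** Our lower bound does not cover $\eta r>1$ or $\eta>n^{-1/2}$, and we have not optimized the absolute constants. We also do not know whether Theorem 2 remains true when the replacements may depend on later shared examples. Varying step sizes and nonconvex losses remain to be treated.
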